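# A SHARP LOWER BOUND ON THE ONE-STEP FACTOR OF SINGLE-SWEEP SOR PRECONDITIONING FOR FULL-RANK LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best possible effect of NR-SOR inner iterations is studied for least squares problems whose matrix $A$ has $n$ linearly independent columns of unit length. Suppose that, with one inner iteration and any relaxation parameter $\omega$, one minimal residual step reduces every residual in the range of $A$ by the factor $\sin(\pi\alpha/2)$, $0<\alpha<1$. We prove that $\kappa(A)\le 14n^\alpha\tan(\pi(1+\alpha)/4)$, and that this bound is attained up to an absolute constant for all $n\ge3$ and all $\alpha$. Hence, the best one-step factor among problems with $\kappa(A)\ge n^\beta$, $0<\beta<1$, tends to $\sin(\pi\beta/2)$. Weaker bounds are given for several inner iterations and, for damped problems, for several outer iterations. We also construct sparse problems on which BA-GMRES with $\omega=2$ reaches a prescribed accuracy in $O(\log\kappa(A))$ sweeps. On the same problems, Krylov subspace methods need $\Omega(\kappa(A))$ sweeps with Cimmino-NR or with NR-SOR and $0<\omega\le1.9$, and $\Omega(\kappa(A)^{1/2})$ sweeps with NR-SSOR and $0<\omega<2$.

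**Key words.** least squares problems, inner-outer iteration, SOR method, GMRES method, lower bound, numerical range

**AMS subject classifications.** 65F08, 65F10, 65F20, 15A60

## 1. Introduction.

We are concerned with the least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has full column rank and its columns are scaled to unit length. The standard iteration bound for CGLS with diagonal scaling is then proportional to $\kappa(A)=\sigma_{\max}/\sigma_{\min}$.

Morikuni and Hayami [13] preconditioned Krylov subspace methods for (1.1) by a few sweeps of the Cimmino-NR, NR-SOR, or NR-SSOR method. These are the Jacobi, SOR, and SSOR methods for the normal equation, carried out without forming $A^TA$. In most of their experiments, left-preconditioned GMRES (BA-GMRES) with NR-SOR was the fastest combination. Their analysis of NR-SOR allows any relaxation parameter $\omega\ne0$, and their experiments use $0.1\le\omega\le1.9$. Convergence for $0<\omega<2$ and arbitrary rank was established in [14]. Residual bounds in terms of the spectrum of the sweep are given in [14], [11]. These results do not say how much can be gained over diagonal scaling.

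For special classes of matrices, the gain is classical. Optimal SOR on consistently ordered matrices, and SSOR preconditioning of suitable elliptic problems, improve the dependence on the condition number by a square root [21], [20], [1]. Lower bounds for SOR and related methods are proved in [15], [19], [22], and for general matrix-vector algorithms in [6], [4]. They exhibit hard problems, and so do not limit the gain on favorable ones. Kahan's lower bound $|\omega-1|$ on the spectral radius of SOR [20] holds for every matrix, but it applies to the stationary iteration without outer acceleration.

The closest work that we know concerns $\omega=2$, for which a sweep is a product of reflections. Steinerberger [18] averaged random reflections, and Shao [17] averaged cyclic ones. Shao's iteration count is governed by the reciprocal $\eta$ of the smallest nonzero rotation angle of the sweep. He showed that $\eta$ is at most of order $\kappa(A)^2$ times a logarithm of the dimension, and that $\eta=O(\kappa(A))$ for certain random matrices.

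Our purpose is to bound the gain on *every* full-rank problem. We measure a preconditioner by the worst-case factor $\rho$ of one minimal residual step, or equivalently by

$$\kappa_{\rm eff}=\sqrt{(1+\rho)/(1-\rho)},$$

which equals $\kappa(A)$ for diagonal scaling. The main result is that, for one NR-SOR inner iteration with any $\omega\neq0$,

$$\rho=\sin\frac{\pi\alpha}2,\quad 0<\alpha<1\qquad\Longrightarrow\qquad\frac{\kappa(A)}{\kappa_{\rm eff}}\le14\,n^\alpha . \tag{1.2}$$

Only the constant can be improved, and this holds uniformly in $n\ge3$ and $\alpha$. For a multicolor ordering, $n$ can be replaced by the number of colors. If the rows have a bounded number of nonzeros, $n^\alpha$ can be replaced by a constant times $n^{\alpha/2}$. We also show that a sparse problem can have a bounded $\kappa_{\rm eff}$ and an arbitrarily large $\kappa(A)$, and we derive from this an exponential separation of actual iteration counts.

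Section 2 sets up the framework, section 3 proves the lower bounds, and section 4 constructs the examples. Section 5 gives conclusions. Exact arithmetic is assumed throughout.

## 2. Framework for measuring the preconditioner.

We write $\|\cdot\|$ for the 2-norm, $(x,y)=x^Ty$, $\mathcal R(A)$ for the range, and $\operatorname{spr}$ for the spectral radius. The numerical range is $W(F)=\{x^*Fx:x\in\mathbf C^n,\ \|x\|=1\}$. We use the following known results.

**THEOREM 2.1** (Crouzeix and Palencia [5]). *If $h$ is analytic in a neighborhood of $W(F)$, then $\|h(F)\|\le(1+\sqrt2)\max_{W(F)}|h|$.*

**THEOREM 2.2** (Chebyshev, Bernstein, Markov). *Let $p$ be a polynomial of degree at most $d$, and let $0<\delta<1$. Then*

$$\max_{[\delta,1]}|p|\ge\Big(\frac{1-\sqrt\delta}{1+\sqrt\delta}\Big)^d|p(0)|,\qquad \max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|.$$

We also use the formula $\operatorname{spr}X=\limsup_{k\to\infty}|\operatorname{tr}X^k|^{1/k}$.

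### 2.1. NR-SOR inner iterations.

Write $G=A^TA=I+L+L^T$, where $L$ is strictly lower triangular, and let $\lambda=\sigma_{\min}^2$ be the smallest eigenvalue of $G$. Let $q\ge2$ be an integer such that $L^q=0$. For $n\ge2$, one may always take $q=n$. If the columns form $q$ consecutive groups of mutually orthogonal columns, as in a $q$-color ordering, then also $L^q=0$.

For real $\omega\ne0$, put

$$M=\frac1\omega I+L,\qquad a=\frac{2-\omega}\omega,\qquad S=L-L^T,$$

so that

$$2M=G+aI+S. \tag{2.1}$$

Starting from zero, $\ell$ NR-SOR sweeps map a right-hand side $r$ to $B^{(\ell)}r$, where

$$B^{(\ell)}=\sum_{k=0}^{\ell-1}H^kM^{-1}A^T,\qquad H=I-M^{-1}G.$$

With $T=I-AM^{-1}A^T$, we have $TA=AH$ and

$$B^{(\ell)}A=I-H^\ell,\qquad AB^{(\ell)}=I-T^\ell .$$

The map $T$ is a product of relaxed projections and does not depend on the lengths of the columns.

### 2.2. One-step factor.

For a preconditioner $B=CA^T$, define

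$$\rho(B)=\min_{\tau\in\mathbf R}\big\|(I-\tau AB)|_{\mathcal R(A)}\big\|=\min_{\tau\in\mathbf R}\|I-\tau G^{1/2}CG^{1/2}\|. \tag{2.2}$$

The two expressions agree because the columns of $AG^{-1/2}$ are an orthonormal basis of $\mathcal R(A)$. By [7], [10],

$$\rho(B)=\max_{0\ne r\in\mathcal R(A)}\ \min_{\tau\in\mathbf R}\frac{\|r-\tau ABr\|}{\|r\|}.$$

Thus, $\rho(B)$ is the worst-case factor of one outer step with the best step length. Define $\kappa_{\rm eff}(B)$ as in section 1, with the value $\infty$ if $\rho(B)=1$.

If $C$ is symmetric positive definite, then $\kappa_{\rm eff}(B)=\kappa(AC^{1/2})$. The usual bound for $j$ steps of preconditioned CGLS is therefore

$$2\Big(\frac{\kappa_{\rm eff}-1}{\kappa_{\rm eff}+1}\Big)^j. \tag{2.3}$$

Lemma 2.4 below gives the same bound for one sweep with $\omega=2$. For other nonsymmetric preconditioners, $\kappa_{\rm eff}$ is only a one-step quantity.

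**LEMMA 2.3.** *If $E$ is real and $\|I-E\|\le\rho<1$, then $\|I-(1-\rho^2)E^{-1}\|\le\rho$.*

*Proof.* The matrix $E$ is nonsingular. Let $y=Ex$ and $c=1-\rho^2$. The assumption gives $2(x,y)\ge c\|x\|^2+\|y\|^2$. Hence, $\|y-cx\|^2\le(1-c)\|y\|^2$. □

### 2.3. Sweeps of reflections.

For $0<\varphi<\pi/2$, consider the sector condition

$$|y^TSx|\le\tan\varphi\,\|Ax\|\,\|Ay\|\qquad\text{for all }x,y\in\mathbf R^n. \tag{2.4}$$

**LEMMA 2.4.** *Assume (2.4). Let $\omega=2$, $B=B^{(1)}$, and $E=G^{1/2}M^{-1}G^{1/2}$. Then $\rho(B)\le\sin\varphi$, with equality if $\varphi$ is the smallest angle satisfying (2.4). For even $j$, there is a real polynomial $p$ of degree at most $j$ with $p(0)=1$ and $\|p(E)\|\le2\tan^j(\varphi/2)$. For every $b$ and every even $j$, the BA-GMRES iterates satisfy*

$$\|x_j-x_*\|\le\frac{2\kappa(A)^2}{\cos\varphi}\tan^j(\varphi/2)\,\|x_0-x_*\|, \tag{2.5}$$

*where $x_*$ is the solution of (1.1).*

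*Proof.* The matrix $\Sigma=G^{-1/2}SG^{-1/2}$ is skew-symmetric, and (2.4) means $\|\Sigma\|\le\tan\varphi$. By (2.1), $E=2(I+\Sigma)^{-1}$. Hence, $E$ is normal, and its eigenvalues have the form

$$\mu=1+e^{2i\psi}=2e^{i\psi}\cos\psi,\qquad|\psi|\le\varphi.$$

Since $|1-\mu/2|=|\sin\psi|$, we have $\rho(B)\le\sin\varphi$. If $\varphi$ is smallest, then $\psi=\varphi$ occurs, and for that eigenvalue $|1-\tau\mu|\ge\sin\varphi$ for all real $\tau$.

Write the Chebyshev polynomial of even degree $j$ as $Q(w^2)$, and set

$$p(\mu)=\frac{(1-\mu)^{j/2}}{Q(1/\sin^2\varphi)}\;Q\Big(\frac{(2-\mu)^2}{4(1-\mu)\sin^2\varphi}\Big).$$

This is a polynomial of degree at most $j$, and $p(0)=1$. At an eigenvalue, $|1-\mu|=1$, and the argument of $Q$ is $\sin^2\psi/\sin^2\varphi\in[0,1]$. Moreover, $Q(1/\sin^2\varphi)\ge\frac12\cot^j(\varphi/2)$. This gives the bound on $\|p(E)\|$.

BA-GMRES minimizes $\|BA(x_j-x_*)\|$ over the Krylov subspace, and $BA=G^{-1/2}EG^{1/2}$. Therefore,

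$$\|x_j-x_*\|\le\|(BA)^{-1}\|\,\|p(BA)BA\|\,\|x_0-x_*\|\le\kappa(A)^2\|E^{-1}\|\,\|E\|\,\|p(E)\|\,\|x_0-x_*\|.$$

Finally, $\|E^{-1}\|\|E\|\le1/\cos\varphi$. □

If $\rho=\sin\varphi$, then $\tan(\varphi/2)=(\kappa_{\rm eff}-1)/(\kappa_{\rm eff}+1)$, in agreement with (2.3).

## 3. Lower bounds.

For $0<\alpha<1$, let

$$K(\alpha)=\tan\frac{\pi(1+\alpha)}4=\frac{1+\sin(\pi\alpha/2)}{\cos(\pi\alpha/2)}.$$

This is the value of $\kappa_{\rm eff}$ when $\rho=\sin(\pi\alpha/2)$.

### 3.1. One inner iteration.

A small one-step factor forces the numerical range of $\omega M$ into a narrow sector. Since $\omega M-I$ is nilpotent, this limits the condition number of $M$. To show this, we map the sector onto a disk and use the fact that a power series in a nilpotent matrix terminates. See [8], [3] for related inequalities for nilpotent contractions.

**LEMMA 3.1.** *Let $0<\alpha\le1$ and $q\ge2$. Assume $(F-I)^q=0$ and $W(F)\subset\{z\ne0:|\arg z|\le\pi\alpha/2\}$. Then $\|F\|\le14q^\alpha$ and $\|F^{-1}\|\le14q^\alpha$.*

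*Proof.* Using principal branches, define

$$h(z)=\frac{z^{1/\alpha}-1}{z^{1/\alpha}+1},\qquad f(w)=\Big(\frac{1+w}{1-w}\Big)^\alpha=\sum_{k\ge0}c_kw^k .$$

The function $h$ is analytic near $W(F)$, and $|h|\le1$ on $W(F)$. Let $X=h(F)$. Theorem 2.1, applied to $h^k$, gives $\|X^k\|\le1+\sqrt2$ for all $k$. Since $h(1)=0$, we have $X^q=0$.

The only eigenvalue of $F$ is 1, and $f(\pm h(z))=z^{\pm1}$ near $z=1$. Hence,

$$F^{\pm1}=\sum_{k=0}^{q-1}c_k(\pm X)^k.$$

All $c_k$ are nonnegative, because $f(w)=\exp(2\alpha(w+w^3/3+\cdots))$. With $w=1-1/q$, it follows that

$$\sum_{k<q}c_k\le w^{1-q}f(w)\le e(2q-1)^\alpha\le2eq^\alpha .$$

Since $2e(1+\sqrt2)<14$, the lemma holds. □

**THEOREM 3.2.** *Let $\omega\ne0$ and $0<\alpha<1$. If $\rho(B^{(1)})\le\sin(\pi\alpha/2)$, then*

$$\kappa(A)\le14q^\alpha K(\alpha),\qquad \frac1{\sigma_{\min}}\le(14q^\alpha)^{1/2}K(\alpha). \tag{3.1}$$

*The same holds with $B^{(1)}$ replaced by $F^{-1}A^T$, where $F$ is any real matrix with $(F-I)^q=0$.*

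*Proof.* The preconditioner $B^{(1)}$ is a nonzero multiple of $(I+\omega L)^{-1}A^T$, so it suffices to prove the last statement. Put $\rho=\sin(\pi\alpha/2)$, and choose $\tau$ such that

$$\|I-\tau G^{1/2}F^{-1}G^{1/2}\|\le\rho.$$

Then $\tau\neq0$. With $\tau'=(1-\rho^2)/\tau$, Lemma 2.3 gives $\|I-\tau'G^{-1/2}FG^{-1/2}\|\le\rho$. Hence, for all $x\in\mathbf C^n$,

$$|\tau'x^*Fx-x^*Gx|\le\rho\,x^*Gx, \tag{3.2}$$

$$|\tau x^*F^{-1}x-x^*G^{-1}x|\le\rho\,x^*G^{-1}x. \tag{3.3}$$

Sum (3.2) over the coordinate vectors and use $\operatorname{tr}F=\operatorname{tr}G=n$. This gives $\tau'\ge1-\rho$, so that $0<\tau\le1+\rho$.

By (3.2), each point of $W(F)$ is a positive multiple of a point of the disk $|z-1|\le\rho$. This disk excludes 0 and lies in the sector $|\arg z|\le\pi\alpha/2$. Thus, Lemma 3.1 applies. Inserting extreme eigenvectors of $G$ in (3.2) and (3.3), we obtain

$$(1-\rho)\|G\|\le14q^\alpha\tau',\qquad(1-\rho)\|G^{-1}\|\le14q^\alpha\tau .$$

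Since $\tau\tau'/(1-\rho)^2=K(\alpha)^2$, the product of these inequalities gives the first bound in (3.1). The second inequality and $\tau\le1+\rho$ give the other. □

Taking $q=n$ proves (1.2). The last statement of the theorem shows that the bound cannot be evaded by replacing the entries of $L$ with those of another strictly triangular matrix.

If every row of $A$ has at most $d$ nonzeros, the Cauchy–Schwarz inequality gives $\|A\|^2\le d$. Under the hypothesis of Theorem 3.2, we then have

$$\kappa(A)\le(14d)^{1/2}q^{\alpha/2}K(\alpha). \tag{3.4}$$

For $\omega=2$ and $\rho(B^{(1)})=\sin(\pi\alpha/2)$, the proof of Lemma 2.4 shows that the smallest rotation angle of $T$ on $\mathcal R(A)$ is $\pi(1-\alpha)$. Since $K(\alpha)=\cot(\pi(1-\alpha)/4)$, Shao's quantity $\eta$ for the matrix $A^T$ satisfies

$$\kappa(A)\le56\,\eta\,n^{1-1/(\pi\eta)}.$$

This is a converse to the upper bounds on $\eta$ in [17].

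Full rank is needed in Theorem 3.2. For $A=[e_1,\dots,e_1,e_2]$ and $\omega=1$, one sweep is exact, while the ratio of the positive singular values is $\sqrt{n-1}$.

### 3.2. Several inner iterations.

For a fixed number of colors, the gain grows at most in proportion to the number of sweeps.

**THEOREM 3.3.** *Let $0<\omega\le2$ and $\ell\ge1$. Then*

$$\frac1{\sigma_{\min}}\le35\,\ell q\,\kappa_{\rm eff}(B^{(\ell)}),\qquad\kappa(A)\le131\,\ell q^{3/2}\kappa_{\rm eff}(B^{(\ell)}).$$

*Proof.* We may assume $\rho=\rho(B^{(\ell)})<1$. By (2.1),

$$2(x,Mx)=\|Ax\|^2+a\|x\|^2,\qquad a\ge0. \tag{3.5}$$

Hence, Lemma 3.1 with $\alpha=1$ applies to $I+\omega L$ and to $I+2L$. It gives

$$\nu:=\|M^{-1}\|\le14\omega q,\qquad\|G\|\le\|I+2L\|\le14q .$$

Substituting $x=M^{-1}y$ and $x=M^{-T}y$ in (3.5) shows that $\|AM^{-1}\|$ and $\|M^{-1}A^T\|$ are at most $\sqrt{2\nu}$. Equation (3.5) also gives

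$$\|Tr\|^2=\|r\|^2-a\|M^{-1}A^Tr\|^2\qquad\text{for all }r. \tag{3.6}$$

Let $v$ be a unit eigenvector of $G$ for $\lambda$, and let $r=Av/\sqrt\lambda$. Then $\|r\|=1$ and $A^Tr=\sqrt\lambda\,v$. The corrections $d_k=M^{-1}A^TT^kr$ satisfy

$$Ad_k=T^kAd_0,\qquad d_{k+1}=d_k-M^{-1}A^TAd_k.$$

Since $\|T\|\le1$, it follows that

$$\|Ad_k\|\le\sqrt{2\nu\lambda},\qquad\|d_k\|\le(2k+1)\nu\sqrt\lambda .$$

Let $E$ be the restriction of $I-T^\ell$ to $\mathcal R(A)$, so that $Er=\sum_{k<\ell}Ad_k$. Put

$$\Delta=1-\|T^\ell r\|^2=2(r,Er)-\|Er\|^2=a\sum_{k<\ell}\|d_k\|^2.$$

Using $(r,Er)=\sqrt\lambda\sum_{k<\ell}(v,d_k)$, we obtain

$$\|Er\|^2\le2\nu\lambda\ell^2,\qquad0\le\Delta\le2\nu\lambda\ell^2,\qquad\Delta\le\tfrac43a\nu^2\lambda\ell^3. \tag{3.7}$$

Choose $\tau$ with $\|I-\tau E\|=\rho$. Then $|\tau|\|E\|\le2$, and $\|r-\tau Er\|\le\rho$ gives

$$1-\rho^2\le\tau\Delta+\tau(1-\tau)\|Er\|^2\le|\tau|\Delta+\tfrac14\|Er\|^2. \tag{3.8}$$

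If $\omega=2$, then $\Delta=0$. Otherwise, let $\delta=\min(\omega,2-\omega)$. Since $\det H=(1-\omega)^n$, the matrix $H$ has an eigenvalue of modulus at most $1-\delta$. Hence,

$$\|E\|\ge1-(1-\delta)^\ell\ge\frac{\ell\delta}{1+\ell\delta},\qquad |\tau|\le2+\frac2{\ell\delta}.$$

By (3.7) and $a\omega^2/\delta\le2$, in both cases

$$|\tau|\Delta\le\lambda\ell^2\Big(4\nu+\tfrac{16}3(14q)^2\Big).$$

Insert this in (3.8) and use $\nu\le28q$. We find

$$\kappa_{\rm eff}^{-2}\le1-\rho^2\le\lambda\ell^2\Big(9(14q)+\tfrac{16}3(14q)^2\Big)\le6\lambda\ell^2(14q)^2 .$$

Since $14\sqrt6<35$, the first bound follows. The second follows from $\|G\|\le14q$ and $35\sqrt{14}<131$. □

The dependence on $\ell$ cannot be improved. Take two unit columns at an angle $0<\theta\le\pi/(2\ell)$, and let $\omega=2$. Then $T$ rotates $\mathcal R(A)$ by $2\theta$, and $\tau=1/2$ gives $\rho(B^{(\ell)})\le\cos\ell\theta$. Hence,

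$$\kappa_{\rm eff}(B^{(\ell)})\le\cot(\ell\theta/2)\le\ell^{-1}\cot(\theta/2)=\kappa(A)/\ell.$$

### 3.3. Several outer iterations.

No lower bound that grows with $\kappa(A)$ can hold for the GMRES iteration count on every individual problem, since GMRES terminates within $n$ steps. Such a bound does hold if one residual polynomial must also work when Tikhonov damping is added. After column scaling, the damped matrices are

$$A_t=\begin{bmatrix}\sqrt t\,A\\ \sqrt{1-t}\,I\end{bmatrix},\qquad0\le t\le1. \tag{3.9}$$

A subscript $t$ refers to $A_t$. Thus, $G_t=I+t(L+L^T)$ and $M_t=I/\omega+tL$.

**THEOREM 3.4.** *Let $\omega\ne0$, $\ell\ge1$, and $\sigma_{\min}<1$. Every polynomial $p$ of degree at most $j$ with $p(0)=1$ satisfies*

$$\max_{0\le t\le1}\operatorname{spr}\,p(B^{(\ell)}_tA_t)\ge\Big(\frac{1-\sigma_{\min}}{1+\sigma_{\min}}\Big)^{q\ell j}.$$

*Proof.* We have $M_t^{-1}=\omega\sum_{k<q}(-\omega tL)^k$. Hence,

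$$\Phi=p\big(I-(I-M_t^{-1}G_t)^\ell\big)$$

is a matrix polynomial in $t$ of degree at most $q\ell j$. Regard it as a polynomial in $g=1-t(1-\lambda)$, so that $t\in[0,1]$ corresponds to $g\in[\lambda,1]$. At $g=0$, the matrix $G_t$ is singular, and $\Phi(0)$ has the eigenvalue $p(0)=1$.

Let $\varepsilon$ be the maximum in the statement. Theorem 2.2, applied to $\operatorname{tr}\Phi(g)^k$, gives

$$|\operatorname{tr}\Phi(0)^k|\le n\varepsilon^k\Big(\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\Big)^{kq\ell j}.$$

Take $k$th roots and the upper limit as $k\to\infty$, and use $\operatorname{spr}\Phi(0)\ge1$. □

## 4. Examples.

### 4.1. Problems attaining the bound.

We use a weight with a fractional zero and a fractional pole. Such weights, and their relation to analytic functions with values in a sector, go back to Babenko [2] and to Helson and Szegő [9]. A Toeplitz section supplies the power $n^\alpha$. Two additional columns supply the correct dependence on $\alpha$ as $\alpha\to1$.

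**THEOREM 4.1.** *For every $n\ge3$ and $0<\alpha<1$, there is a nonsingular $A\in\mathbf R^{n\times n}$ with unit columns such that, for $\omega=2$,*

$$\rho(B^{(1)})\le\sin\frac{\pi\alpha}2,\qquad\kappa(A)\ge\frac1{24}n^\alpha K(\alpha).$$

*Proof.* Let $\varphi=\pi\alpha/2$ and $N=n-2$. The function

$$f(z)=\Big(\frac{1-z}{1+z}\Big)^\alpha=\sum_{k\ge0}f_kz^k$$

belongs to the Hardy space $H^1$, has real coefficients, and has $f_0=1$. On the unit circle,

$$g(\theta):=\operatorname{Re}f(e^{i\theta})=\cos\varphi\,|\tan(\theta/2)|^\alpha,\qquad|\operatorname{Im}f(e^{i\theta})|=g(\theta)\tan\varphi .$$

For finitely supported real sequences indexed by $\mathbf Z$, put $\hat x(\theta)=\sum_kx_ke^{ik\theta}$ and

$$\mathcal F(y,x)=\frac1{2\pi}\int_{-\pi}^\pi f(e^{i\theta})\,\hat x\,\overline{\hat y}\,d\theta=\sum_{k\ge l}y_kf_{k-l}x_l .$$

The symmetric part $\mathcal G$ of $\mathcal F$ is obtained by replacing $f$ with $g$, and it is positive definite. The skew-symmetric part is obtained by replacing $f$ with $i\operatorname{Im}f$. By the Cauchy–Schwarz inequality, its modulus is at most $\tan\varphi\,\mathcal G(x,x)^{1/2}\mathcal G(y,y)^{1/2}$.

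Let $u_1,\dots,u_N$ be the coordinate sequences at $1,\dots,N$. Let $u_0$ and $u_{N+1}$, to be chosen below, be finitely supported in $k\le0$ and $k>N$, respectively, with $\mathcal G(u_i,u_i)=1$. The supports are ordered, so the matrix $F=[\mathcal F(u_i,u_j)]$ is unit lower triangular. Set $G=(F+F^T)/2$ and $A=G^{1/2}$. Then $A$ has unit columns, $F=I+2L$, and (2.4) holds. Lemma 2.4 gives the bound on $\rho$.

To estimate $\kappa(A)$, let $D(\theta)=\sum_{k=1}^Ne^{ik\theta}$. For $0<|\theta|\le1/N$, we have

$$|D(\theta)|^2\ge4N^2\sin^2(1/2)\ge0.91N^2,\qquad|\cot(\theta/2)|\ge1/|\theta|.$$

Since $\cos\varphi\ge1-\alpha$, it follows that

$$J:=\frac1{2\pi}\int_{-\pi}^\pi|D|^2|\cot(\theta/2)|^\alpha d\theta\ge\frac{0.91N^{1+\alpha}}{\pi(1-\alpha)}>\frac{N^{1+\alpha}}{4\cos\varphi}. \tag{4.1}$$

For $x=\sum_{k=1}^N(-1)^ku_k$, we have $\hat x(\theta)=D(\theta+\pi)$ and $\mathcal G(x,x)=J\cos\varphi$. Hence, for any choice of $u_0$ and $u_{N+1}$,

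$$\|G\|\ge N^\alpha/4. \tag{4.2}$$

Next, the function $\xi=D/g$ belongs to $L^2(g\,d\theta/2\pi)$ and has squared norm $J/\cos\varphi$. Trigonometric polynomials are dense in this space. Since $g$ is even and $\xi(-\theta)=\overline{\xi(\theta)}$, we can approximate $\xi$ by $\hat x$ with $x$ real and finitely supported. The inner product of $\hat x$ and $\xi$ is $\sum_{k=1}^Nx_k$. As $\hat x\to\xi$, both this sum and $\mathcal G(x,x)$ tend to $J/\cos\varphi$. By (4.1), we can therefore fix $x$ such that

$$\Big(\sum_{k=1}^Nx_k\Big)^2>\frac{N^{1+\alpha}}{4\cos^2\varphi}\,\mathcal G(x,x).$$

After a small perturbation, the parts of $x$ in $k\le0$ and $k>N$ are both nonzero. Choose $u_0$ and $u_{N+1}$ to be these parts, normalized. Then $x=\sum_ic_iu_i$, where $c_k=x_k$ for $1\le k\le N$. We have $c^TGc=\mathcal G(x,x)$ and $\|c\|^2\ge(\sum_{k=1}^Nx_k)^2/N$. Hence,

$$\|G^{-1}\|\ge\frac{N^\alpha}{4\cos^2\varphi}. \tag{4.3}$$

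By (4.2) and (4.3), $\kappa(A)\ge N^\alpha/(4\cos\varphi)$. Finally, $N\ge n/3$ and $K(\alpha)\le2/\cos\varphi$. □

Appending unit columns orthogonal to all the others preserves (2.4) and $\kappa(A)$. Hence, the first bound of Theorem 3.2 is also sharp in $q$, up to the constant, for $3\le q\le n$.

**COROLLARY 4.2.** *Fix $0<\beta<1$. The infimum of $\rho(B^{(1)})$, over all $\omega\ne0$ and all full-rank $A$ with $n$ unit columns and $\kappa(A)\ge n^\beta$, is*

$$\sin(\pi\beta/2)+O(1/\log n)\qquad\text{as }n\to\infty.$$

*Proof.* Let $n$ be large. For the upper bound, apply Theorem 4.1 with $\alpha=\beta+\log24/\log n$. For the lower bound, let $\alpha=\beta-\log(15K(\beta))/\log n$. Then $14n^\alpha K(\alpha)<n^\beta$, and Theorem 3.2 excludes $\rho(B^{(1)})\le\sin(\pi\alpha/2)$. □

### 4.2. Sparse problems.

The matrices of Theorem 4.1 are not sparse. Suppose that the number of nonzeros per row and $\kappa_{\rm eff}(B^{(1)})$ are both bounded. Then (3.4) gives $\kappa(A)=O(n^\beta)$ for some $\beta<1/2$. We show that every $\beta\in(0,1/2)$ is reached with two nonzeros per row.

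Let $k\ge2$, $n=2^k-1$, $0<\beta<1/2$, and $\gamma=2^{1-2\beta}$. Extend $x\in\mathbf R^n$ by $x_0=x_{2^k}=0$. An *edge of level $i$* is a pair $u<v$ of consecutive multiples of $2^i$ in $[0,2^k]$. For each edge of level $i=0,\dots,k-1$, let $\hat A$ have the row

$$x\mapsto\gamma^{i/2}(x_v-x_u).$$

Thus, the problem is to fit values to weighted differences measured at dyadic distances. There are $2n$ rows, and the rows of level 0 ensure full column rank. Let $A$ be $\hat A$ with normalized columns.

**THEOREM 4.3.** *This matrix satisfies (2.4) with $\tan\varphi=s:=\gamma/(\gamma-1)$, and*

$$\lambda\le6(n+1)^{-2\beta},\qquad1\le\|G\|\le2.$$

*In particular, $\kappa(A)\ge(n+1)^\beta/\sqrt6$, whereas $\kappa_{\rm eff}(B^{(1)})\le2s+1$ for $\omega=2$.*

*Proof.* We decompose the skew-symmetric part into short cycles. This is a known way of proving sector conditions for nonreversible random walks; see, e.g., [12].

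Condition (2.4) is invariant under positive column scaling. Hence, we may work with $\hat A$ and the corresponding matrix $\hat S$. Put $[u,v]=y_ux_v-y_vx_u$. Let $\Phi_i$ and $Q_i(x)$ be the sums of $[u,v]$ and of $(x_v-x_u)^2$, respectively, over the edges of level $i$. Then $\Phi_k=0$, and

$$\|\hat Ax\|^2=\sum_{i<k}\gamma^iQ_i(x),\qquad y^T\hat Sx=\sum_{i<k}\gamma^i\Phi_i=\sum_{i<k}(1+\gamma+\dots+\gamma^i)(\Phi_i-\Phi_{i+1}).$$

If $z$ is the midpoint of an edge $u<v$ of level $i+1$, then

$$[u,z]+[z,v]-[u,v]=(y_z-y_u)(x_v-x_z)-(y_v-y_z)(x_z-x_u).$$

Summing over these edges and using the Cauchy–Schwarz inequality gives

$$|\Phi_i-\Phi_{i+1}|\le Q_i(x)^{1/2}Q_i(y)^{1/2}.$$

Since $1+\gamma+\dots+\gamma^i\le s\gamma^i$, a second application gives $|y^T\hat Sx|\le s\|\hat Ax\|\|\hat Ay\|$. By Lemma 2.4, $\kappa_{\rm eff}\le s+\sqrt{1+s^2}\le2s+1$.

Now take $x_u=2^{1-k}\min(u,2^k-u)$. Then $Q_i(x)=4\cdot2^{i-k}$ for $i<k$, so that $\|\hat Ax\|^2\le4\gamma^k$. Moreover, $\|x\|^2\ge2^k/3$, and every column of $\hat A$ has squared norm at least 2. Hence,

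$$\lambda\le6(\gamma/2)^k=6(n+1)^{-2\beta}.$$

The bounds on $\|G\|$ hold because the columns have unit length and the rows have at most two nonzeros. □

The effect persists slightly inside the classical range $0<\omega<2$. Let $2/(1+\lambda)\le\omega\le2$, so that $0\le a\le\lambda$. The matrix

$$Y=2G^{-1/2}MG^{-1/2}=I+aG^{-1}+\Sigma$$

satisfies $(x,Yx)\ge\|x\|^2$ and $\|Y\|\le2+s$. Hence, $\|I-(2+s)^{-2}Y\|^2\le1-(2+s)^{-2}$. By Lemma 2.3, $\rho(B^{(1)})^2$ has the same bound.

### 4.3. Comparison of iteration counts.

We now compare actual iteration counts. In this subsection, $B^{(\ell)}$ denotes $\ell$ sweeps of any of the three column-oriented inner iterations of [13]. Diagonal scaling is one Cimmino-NR sweep. With $x_0=0$, the $j$th iterate of BA-GMRES or of preconditioned CGLS lies in the Krylov subspace $\mathcal K_j(B^{(\ell)}A,B^{(\ell)}b)$. In the next theorem, one matrix and one right-hand side serve for all the listed methods and parameters.

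**THEOREM 4.4.** *There are constants $c,C>0$ and consistent problems $\mathcal Ax=b$ with arbitrarily large $\kappa=\kappa(\mathcal A)$ that have the following properties.*

(i) *$\mathcal A$ has full column rank, unit columns, at most two nonzeros per row, and at most $C\kappa^{18}$ rows. The solution satisfies $1\le\|x_*\|\le C\kappa^7$.*

(ii) *BA-GMRES with $x_0=0$, one NR-SOR inner iteration, and $\omega=2$ attains $\|x_j-x_*\|<1/4$ for some $j\le C\log\kappa$.*

(iii) *If $x\in\mathcal K_j(B^{(\ell)}\mathcal A,B^{(\ell)}b)$ and $\|x-x_*\|<1/4$, then the total number of sweeps satisfies the following bounds.*

| Inner iteration | Parameter | Sweeps |
|---|---|---|
| Cimmino-NR | any nonzero value | $j\ell\ge c\kappa$ |
| NR-SOR | $0<\omega\le1.9$ | $j\ell\ge c\kappa$ |
| NR-SSOR | $0<\omega<2$ | $j\ell\ge c\kappa^{1/2}$ |

*Proof.* **Construction.** Take $A$ from Theorem 4.3 with $\beta=1/4$ and $k$ large. Then $s=2+\sqrt2$, $n\le36/\lambda^2$, and $\lambda$ is as small as we wish. Put

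$$d=2n\lceil\lambda^{-1/2}\rceil,\qquad N=2d^2.$$

Let $\mathcal A$ be block diagonal, with $n$ copies of each of the matrices $A_{i/N}$, $i=0,\dots,N$, from (3.9). Delete its zero rows. For each $i$, let the blocks of $x_*$ in these $n$ copies be $e_1,\dots,e_n$. Set $b=\mathcal Ax_*$.

We have $\kappa=\kappa(A)$ and $1/\lambda\le\kappa^2\le2/\lambda$. There are at most $3n^2(N+1)$ rows, and $\|x_*\|^2=n(N+1)$. This proves (i).

Since $S_t=tS$ and $G_t-tG$ is positive semidefinite, each $A_t$ satisfies (2.4) with $\tan\varphi=s$. So does $\mathcal A$. Hence, (ii) follows from (2.5) and (i).

**Spectra.** Let $Z_t=B_t^{(1)}A_t$. Up to a nonzero factor independent of $t$, this matrix is

$$G_t,\qquad M_t^{-1}G_t,\qquad M_t^{-T}M_t^{-1}G_t$$

for Cimmino-NR, NR-SOR, and NR-SSOR, respectively. We drop that factor, which can be absorbed in the residual polynomial. In each case, $Z_t$ is nonsingular on $[0,1]$ and is a polynomial in $t$ of degree at most $2n$. Moreover, $Z_0$ is a multiple of $I$.

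The ordered moduli of the eigenvalues of $Z_t$ are continuous in $t$, and they coincide at $t=0$. Hence, their values for $0\le t\le1$ fill an interval. We claim that it contains an interval $[\delta R,R]$ with $R>0$, where, respectively,

$$\delta=\lambda,\qquad\delta=40\lambda,\qquad\delta=80\sqrt\lambda. \tag{4.4}$$

For Cimmino-NR, the eigenvalues $\lambda$ and 1 both occur.

For NR-SOR, we follow Kahan's argument for Stieltjes matrices [20]. The matrix $P=-L$ is nonnegative, and

$$G-\mu M=(1-\mu/\omega)I-\big((1-\mu)P+P^T\big).$$

By the Perron–Frobenius theorem, each zero $\mu\in(0,1)$ of the continuous function

$$h(\mu)=\operatorname{spr}\big((1-\mu)P+P^T\big)-1+\mu/\omega$$

is an eigenvalue of $Z_1$. Also, $h(0)=-\lambda$.

The trace of any power of $wP+w^{-1}P^T$ is a Laurent polynomial in $w$ with nonnegative coefficients, invariant under $w\mapsto1/w$. For $w>0$, it is therefore smallest at $w=1$. Hence, $\operatorname{spr}(wP+w^{-1}P^T)\ge1-\lambda$. Take $w=\sqrt{1-\mu}$ and use $\sqrt{1-\mu}\ge1-\mu/2-\mu^2/2$. We obtain

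$$h(\mu)\ge\sqrt{1-\mu}\,(1-\lambda)-1+\mu/\omega\ge\mu(a-\mu)/2-\lambda .$$

Since $a\ge1/19$, the value $\mu=4\lambda/a$ satisfies $\mu<\min(1,a/2)$ for small $\lambda$, uniformly in $\omega$. For this value, $h(\mu)\ge0$. Thus, $Z_1$ has an eigenvalue in $(0,4\lambda/a]$, while $Z_0=\omega I$. The ratio is at most $4\lambda/(2-\omega)\le40\lambda$.

For NR-SSOR, let $g$ be the smallest eigenvalue of $G_t$. It takes every value in $[\lambda,1]$ as $t$ varies. Put $\chi(g)=4g/(g+a)^2$. The extreme eigenvalues of $Z_t$ are the extreme values of $x^TG_tx/\|M_t^Tx\|^2$.

A unit eigenvector $v$ of $G_t$ for $g$ satisfies $\|M_t^Tv\|\ge(v,M_t^Tv)=(g+a)/2$. Hence, the smallest eigenvalue of $Z_t$ is at most $\chi(g)$. On the other hand, (2.1) gives

$$2G_t^{-1/2}=(I+aG_t^{-1}-\Sigma_t)\,G_t^{1/2}M_t^{-T},\qquad\|\Sigma_t\|\le s.$$

Hence, the largest eigenvalue is

$$\|G_t^{1/2}M_t^{-T}\|^2\ge\frac4{g(1+s+a/g)^2}\ge\frac{\chi(g)}{(1+s)^2}.$$

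If $a\ge\sqrt\lambda$, then $\chi(\lambda)\le4\sqrt\lambda\,\chi(\sqrt\lambda)$. If $a\le\sqrt\lambda$, then $\chi(1)\le4\sqrt\lambda\,\chi(\sqrt\lambda)$. Since $4(1+s)^2<80$, the claim (4.4) follows.

**Residual polynomials.** Let $x$ lie in the Krylov subspace in (iii), and suppose $j\ell\le1/(4\sqrt\delta)$. We have $B_t^{(\ell)}A_t=I-(I-B_t^{(1)}A_t)^\ell$, and the sweeps act on each block separately. By the choice of $x_*$, there is therefore a real polynomial $p$ of degree at most $j\ell$, with $p(0)=1$, such that

$$\|x-x_*\|^2=\sum_{i=0}^N\|p(Z_{i/N})\|_F^2. \tag{4.5}$$

As in Beurling's projection theorem (see [16]), we move the roots of $p$ to the positive axis. Write $p(z)=\prod_i(1-z/z_i)$ and $\tilde p(z)=\prod_i(1-z/|z_i|)$. Then $|p(z)|\ge|\tilde p(|z|)|$. By (4.4) and Theorem 2.2,

$$\max_{0\le t\le1}\|p(Z_t)\|\ge\max_{[\delta R,R]}|\tilde p|\ge(1-2\sqrt\delta)^{j\ell}\ge\tfrac12 .$$

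Choose real unit vectors $u,v$ such that $\zeta(t)=u^Tp(Z_t)v$ satisfies $\max_{[0,1]}|\zeta|\ge1/2$. Since $\delta\ge\lambda$, the degree of $\zeta$ is at most $2nj\ell\le d$. Every point of $[0,1]$ is within $1/(4d^2)$ of a grid point $i/N$. Markov's inequality therefore gives $|\zeta(i/N)|\ge1/4$ for some $i$. By (4.5), $\|x-x_*\|\ge1/4$.

Thus, $\|x-x_*\|<1/4$ requires $j\ell>1/(4\sqrt\delta)$. Together with (4.4) and $\kappa^2\le2/\lambda$, this proves (iii). □

## 5. Conclusions.

For full-rank least squares problems with $n\ge3$ unit columns, we determined up to an absolute constant the largest condition number for which one NR-SOR inner iteration can give the one-step factor $\sin(\pi\alpha/2)$. It is of order $n^\alpha\tan(\pi(1+\alpha)/4)$. With a fixed number of colors and $0<\omega\le2$, the gain in $\kappa_{\rm eff}$ over diagonal scaling is at most a constant times the number of sweeps. A large gain per sweep therefore requires long chains of sequentially dependent updates.

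On the sparse problems of Theorem 4.4, moving $\omega$ from the range tested in [13] to 2 reduces the number of sweeps from $\Omega(\kappa)$ to $O(\log\kappa)$. By (3.6), a sweep with $\omega=2$ leaves the residual norm unchanged. A rule that selects $\omega$ by minimizing the residual of the inner iteration alone, as in [13, section 4.3], therefore ranks this value last in $(0,2]$.

We have not shown that the dependence on $q$ in Theorems 3.3 and 3.4 is sharp. The examples are constructions, and we make no claim that $\omega=2$ is a good choice for typical problems.
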